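\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,fullpage}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Call}{\Cc_{\mathrm{all}}}
\newcommand{\Cshort}{\Cc_{\mathrm{short}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\DTGW}{\textnormal{\textsc{DTGW}}}
\DeclareMathOperator{\dtgw}{dtgw}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tight Bounds for Exact Dynamic Temporal Graph Warping\\ Under the Strong Exponential Time Hypothesis}
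\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic temporal graph warping distance of Froese, Jain, Niedermeier, and Renken compares two temporal graphs with at most $n$ vertices and lifetimes $T$ and $U$ by optimizing over a vertex mapping and a warping path.
It can be computed by enumerating mappings or by enumerating paths.
Assuming the Strong Exponential Time Hypothesis, we show that both approaches are essentially optimal, already for vertex degrees as signatures.
First, there is no $(n!)^{1-\varepsilon}\poly(T+U)$-time algorithm.
Second, if $T=U+t$ and paths have length at most $T+\lambda$, for constants $\lambda,t\ge0$ with $2\lambda+t\ge2$, then the optimal running time is $T^{2\lambda+t\pm o(1)}\poly(n)$.
Third, for shortest warping paths the optimal base of a running time exponential in $T+U$ is the golden ratio.
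These results hold for every metric and equally many vertices.
For arbitrary warping paths the optimal base is the tribonacci constant $1.839\ldots$; this lower bound needs either free deletion of unmatched vertices or one particular metric.
We also prove the conjecture of Froese et al.\ that the problem is NP-hard for shortest warping paths.
\end{abstract}

\section{Introduction}

Comparing two structured objects usually means finding the best correspondence between their parts.
For time series, dynamic time warping~\cite{SC78} finds such a correspondence by a shortest path computation.
For static graphs described by local \emph{vertex signatures}, such as degrees, it suffices to solve an assignment problem.
Temporal graphs, whose edges change over time, call for both at once.
Froese, Jain, Niedermeier, and Renken~\cite{FJNR} therefore introduced the \emph{dynamic temporal graph warping} (dtgw) distance.
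One chooses a vertex mapping for the entire lifetime and a warping path between the time steps, and one pays for the resulting differences of signatures.

Either choice is easy once the other is fixed, but the problem \DTGW{} of making both is NP-hard.
The natural exact algorithms enumerate one choice and optimize the other.
One may hope to do much better.
For example, the $n!$ orderings of a traveling salesperson instance can be searched in about $2^n$ steps, and a small amount of warping might lead to fixed-parameter tractability.

We show that such improvements are impossible for \DTGW{} under the Strong Exponential Time Hypothesis (SETH), and we determine the optimal bases and exponents.

\paragraph*{Related Work.}
Let $n$ bound the numbers of vertices and let $T,U$ be the lifetimes.
Froese et al.~\cite[Corollary~4.2]{FJNR} excluded running times subexponential in $n+T+U$ under the Exponential Time Hypothesis (ETH).
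To our knowledge, this is the strongest published lower bound for \DTGW.
For $T=U+t$ and paths of length at most $T+\lambda$, with $\lambda$ and $t$ constant, they obtained the running time $\bigO(T^{2\lambda+t}(n^2T+n^3))$~\cite[Theorem~5.3]{FJNR}.
They conjectured NP-hardness for $\lambda=0$ and unbounded~$t$, and they asked whether the problem is in XP for the parameter~$\lambda$.

Ordinary dynamic time warping needs essentially quadratic time under SETH~\cite{ABW15,BK15}; see \cite{BGK26,Wan26} for recent work on small distances and on approximation.
Warping combined with a geometric transformation is studied in~\cite{BKKMN22,VTCCFS20}.
Finding a longest common subsequence under an unknown renaming of letters is NP-hard~\cite{KKL09}.
For other permutation problems, ETH excludes running time $2^{o(n\log n)}$~\cite{CFG+17,KG12}, which leaves the constant in the exponent open.

We borrow several ideas.
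Guessing how often each value occurs, so as to turn a function into a bijection, follows Cygan et al.~\cite{CFG+17}.
Encoding groups of variables to reach a base other than two follows Lokshtanov, Marx, and Saurabh~\cite{LMS18}.
The route from SETH through orthogonal vectors is due to Williams~\cite{Wil05}, see also~\cite{PW10}.
Minimal warping paths are a known notion~\cite{Lem09}, and our special metric is a bipartite version of Rado's universal graph~\cite{Rad64}.

\paragraph*{Our Contributions.}
Table~\ref{tab:results} lists the results.
The first row shows that trying all vertex mappings is optimal, even if every layer has at most one edge.
Its proof confirms the above conjecture and thus answers the XP question negatively, unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:np}).
The second row shows that the exponent of $T$ in the algorithm of Froese et al.\ can be lowered by one, and no further.

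\begin{table}[t]
\centering\small
\caption{Running times, up to polynomial factors in $T+U$ (first row) or in $n$ (second row) or in both (last two rows).
Here $\varphi=1.618\ldots$ is the golden ratio and $\tau=1.839\ldots$ is the real root of $x^3=x^2+x+1$.
All lower bounds use degrees as signatures.
The first three hold for every metric and equally many vertices.
The last one needs free deletion or a particular metric.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
warping paths & achievable & excluded by SETH & reference\\
\midrule
all, or shortest & $n!$ \cite{FJNR} & $(n!)^{1-\varepsilon}$ & Theorem~\ref{thm:vertices}\\
length $\le T+\lambda$, fixed $2\lambda+t\ge2$ & $T^{2\lambda+t}$ & $T^{2\lambda+t-\varepsilon}$ & Theorems~\ref{thm:length}, \ref{thm:alglength}\\
shortest & $\varphi^{T+U}$ & $(\varphi-\varepsilon)^{T+U}$ & Theorems~\ref{thm:lifetime}, \ref{thm:alglifetime}\\
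all & $\tau^{T+U}$ & $(\tau-\varepsilon)^{T+U}$ & Theorems~\ref{thm:lifetime}, \ref{thm:alglifetime}\\
\bottomrule
\end{tabular}
\end{table}

The last two rows are instances of our main result (Theorem~\ref{thm:lifetime}).
Take any class of warping paths that contains the trivial path and is closed under concatenation.
With free deletion or our special metric, no algorithm beats the growth rate of the inclusion-minimal paths in this class.
This also covers the Sakoe-Chiba bands.
The difficulty is that most minimal paths are far from shortest, while our gadgets that read information from a path charge for its length.
We cancel this bias exactly, using gadgets that become cheaper when the path gets longer.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:minimal} counts minimal warping paths.
Section~\ref{sec:hardness} proves the lower bounds and Section~\ref{sec:algorithms} gives the matching algorithms.
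Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$.

\paragraph*{Warping Paths.}
A \emph{warping path of order $T\times U$} is a set of \emph{cells} $(i,j)\in[T]\times[U]$ that leads from $(1,1)$ to $(T,U)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$.
Steps of the last kind are \emph{diagonal}.
The cell $(i,j)$ lies in \emph{row}~$i$ and \emph{column}~$j$.
Every warping path meets all rows and all columns.
Its \emph{length} is its number of cells, and it is \emph{shortest} if its length is $\max(T,U)$.
The \emph{concatenation} $p\circ q$ consists of $p$, a diagonal step, and a translated copy of~$q$.

\paragraph*{Dynamic Temporal Graph Warping.}
A \emph{temporal graph} is a sequence of graphs, its \emph{layers}, on a common vertex set.
Let $\Gg=(G_1,\dots,G_T)$ and $\Hh=(H_1,\dots,H_U)$ have vertex sets $V$ and $W$, and let $n=\max(|V|,|W|)$.
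In each layer, every vertex has a rational vector as its \emph{signature} and a \emph{deletion cost}, which we assume to be nonnegative.
Deletion is \emph{free} if all deletion costs are zero.
Signatures are compared by a metric~$d$.

A \emph{vertex mapping} $M$ is a matching of size $\min(|V|,|W|)$ between $V$ and~$W$.
The cost of a cell $(i,j)$ is the sum, over $(u,v)\in M$, of the distance between the signature of $u$ in $G_i$ and that of $v$ in~$H_j$, plus the deletion costs of the unmatched vertices in these layers.
Summing over the cells of $p$ gives $\cost(p,M)$, and
\[
\dtgw(\Gg,\Hh)=\min_{p,M}\cost(p,M).
\]
\DTGW{} asks whether $\dtgw(\Gg,\Hh)\le c$ for a given~$c$.
As in~\cite{FJNR}, running times do not count the evaluation of signatures and of~$d$.
By \cite[Observation~3.1]{FJNR}, a best path for a given mapping is found in $\bigO(TUn)$ time, and a best mapping for a given path $p$ is found in $\bigO(n^2|p|+n^3)$ time by solving an assignment problem.
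The first fact gives an $\bigO(n!\cdot TUn)$-time algorithm.

\paragraph*{Complexity Assumptions.}
SETH~\cite{IP01} states that for every $\eta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in $\bigO(2^{(1-\eta)N})$ time.
We remove duplicate clauses, so for fixed $k$ a formula $\Phi$ has $|\Phi|\le\poly(N)$ clauses.
For parameterized complexity we refer to~\cite{DF13}.

\section{Minimal Warping Paths}\label{sec:minimal}

A warping path is \emph{minimal} if no proper subset is a warping path of the same order.
A \emph{segment} is a path of order $1\times\ell$ or $\ell\times1$.

\begin{observation}\label{obs:minimal}
\begin{compactenum}[i)]
\item A warping path is minimal if and only if it is a concatenation of segments.
\item If $q$ is minimal and $p$ has the same order, then $|q|-|p|\le|p\setminus q|$.
\end{compactenum}
\end{observation}

\begin{proof}
$i)$ If two consecutive steps are $(1,0)$ and $(0,1)$, in either order, then the cell between them can be removed.
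Otherwise, cutting the path at its diagonal steps gives segments.
In a concatenation of segments, every cell is alone in its row or alone in its column, so no cell can be removed.

$ii)$ Each cell of $q\setminus p$ has a row or column containing no other cell of~$q$.
The path $p$ meets this row or column in a cell of $p\setminus q$.
A cell lies in one row and one column, so $|q\setminus p|\le2|p\setminus q|$.
Now use $|q|-|p|=|q\setminus p|-|p\setminus q|$.
\end{proof}

A \emph{path class} is a set $\Cc$ of warping paths that contains the one-cell path and is closed under concatenation.
In $\Cc$-\DTGW{} only paths from $\Cc$ are allowed.
Let $P_\Cc(T,U)$ count the minimal paths of order $T\times U$ in~$\Cc$, and define the \emph{growth rate}
\[
\rho(\Cc)=\sup_{T,U}P_\Cc(T,U)^{1/(T+U)}.
\]
We consider three examples.
The class $\Call$ contains all paths.
The class $\Cshort$ contains the paths without $(0,1)$-steps, which are the shortest paths for $T\ge U$.
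The Sakoe-Chiba class $\Cc_w$ contains the paths with $T=U$ whose cells satisfy $|i-j|\le w$.

\begin{observation}\label{obs:growth}
We have $\rho(\Call)=\tau$, $\rho(\Cshort)=\varphi$, and $\rho(\Cc_1)^2=2.205\ldots$, the real root of $z^3=2z^2+1$.
\end{observation}

\begin{proof}
Concatenation gives $P_\Cc(rT,rU)\ge P_\Cc(T,U)^r$, and fewer than $L$ orders satisfy $T+U=L$.
Hence $1/\rho(\Cc)$ is the radius of convergence of $\sum_{T,U}P_\Cc(T,U)x^{T+U}$.

The segments have generating function $S(x)=x^2+2x^3/(1-x)$.
Nonempty sequences of segments have generating function $S/(1-S)$, and $S(x)=1$ means $x+x^2+x^3=1$.
This gives~$\tau$.
For $\Cshort$ we have $S(x)=x^2/(1-x)$ instead, which leads to $x+x^2=1$.

In $\Cc_1$, a segment changes the offset $i-j$ from $r$ to $r'$ with $r,r'\in\{-1,0,1\}$ and has weight $x^{2+|r-r'|}$.
The series counts closed walks at offset zero, so it converges until this positive $3\times3$ matrix reaches spectral radius one.
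Its Perron vector is symmetric under $r\mapsto-r$, so this happens when $(1-x^2-x^4)(1-x^2)=2x^6$, that is, when $x^6+2x^2=1$.
\end{proof}

\section{Computational Hardness}\label{sec:hardness}

Throughout this section, signatures are vertex degrees and the metric is scaled so that $d(0,1)=1$.
In each reduction, yes-instances have a solution whose path obeys the restriction under consideration, while no-instances have no solution at all.
Thus every running time lower bound holds both with and without the restriction.

\subsection{Number of Vertices}

\begin{theorem}\label{thm:vertices}
Unless SETH fails, for no metric and no $\varepsilon>0$ can \DTGW{} be solved in $(n!)^{1-\varepsilon}\poly(T+U)$ time.
This holds even if $|V|=|W|$, every layer has at most one edge, and only shortest warping paths are allowed.
\end{theorem}

\begin{proof}
The idea is to store about $\log n$ truth values in the image of each vertex and to check clauses by string matching.

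Let $\Phi=C_1\wedge\dots\wedge C_m$ be a $k$-CNF formula with $N$ variables.
After adding fewer than $\gamma$ dummy variables, split the variables into a set $X$ of $g=\lceil N/\gamma\rceil$ groups of size~$\gamma$.
Let $Y$ be a set of $g$ elements, each labeled with a string from $\{0,1\}^\gamma$.
A bijection $\pi\colon X\to Y$ defines a truth assignment in which group $u$ receives the label of $\pi(u)$.
We construct an instance that is positive if and only if some bijection satisfies~$\Phi$.

Let $V=X\cup\{\#,\ast,z\}$ and $W=Y\cup\{\#',\ast',z'\}$.
We write temporal graphs as words.
A letter $u\in V\setminus\{z\}$ denotes the layer with the single edge $\{z,u\}$, likewise for $W$ and~$z'$, and $\square$ denotes the empty layer.
If $C_r$ involves the distinct groups $u_1,\dots,u_\ell$, then set $P_r={\ast}\,u_1\cdots u_\ell$.
Let $S_r$ be the concatenation of all words ${\ast'}\,w_1\cdots w_\ell$ with pairwise distinct $w_1,\dots,w_\ell\in Y$ whose labels, assigned to $u_1,\dots,u_\ell$, satisfy~$C_r$.
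Define
\begin{align*}
\Hh&=\#'\,S_1\,\#'\,S_2\,\#'\cdots\#'\,S_m\,\#'\,{\ast'},\\
\Gg&=\#\;\square^UP_1\square^U\;\#\;\square^UP_2\square^U\;\#\cdots\#\;\square^UP_m\square^U\;\#\,{\ast},
\end{align*}
where $U$ is the lifetime of~$\Hh$, and let $c=4mU$.
Under any mapping, a cell in the row of an empty layer costs exactly two, and there are $2mU$ such rows.

``$\Leftarrow$'':
Extend a satisfying bijection by mapping $\#,\ast,z$ to $\#',\ast',z'$.
The image of $P_r$ occurs in~$S_r$.
Warp $P_r$ to this occurrence, the $r$th $\#$ to the $r$th $\#'$, and the last layer to the last layer.
The runs $\square^U$ are long enough to cover the remaining layers of $\Hh$ with one cell per row.
This gives a shortest path of cost~$c$.

``$\Rightarrow$'':
Suppose $\cost(p,M)\le c$.
Then all cells in rows of nonempty layers cost zero.
The first cell shows that $M$ maps $\{z,\#\}$ onto $\{z',\#'\}$, and the last cell shows that it maps $\{z,\ast\}$ onto $\{z',\ast'\}$.
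So $M$ maps $z,\#,\ast$ to $z',\#',\ast'$ and induces a bijection $\pi\colon X\to Y$, and every letter is warped only to occurrences of its image.

Choose one partner for each occurrence of~$\#$.
There is a $\ast$ between any two occurrences, so the partners are distinct.
Both words have $m+1$ such separators, hence the partner of the $r$th $\#$ is the $r$th~$\#'$.
Therefore $P_r$ is warped into~$S_r$.
Consecutive letters differ both in $P_r$ and in~$S_r$, so the path is diagonal there.
The image of $P_r$ is thus a contiguous subword of $S_r$ starting with~$\ast'$, and so it is one of the listed words.
Hence $\pi$ satisfies~$C_r$.

\medskip
Now choose $\gamma=\lfloor\log_2(N/\log_2N)\rfloor$, so that $n=g+3=(1+o(1))N/\log_2N$ and $n!\le n^n\le2^{(1+o(1))N}$.
Construct one instance for each multiset of $g$ labels.
There are at most $2^{g+2^\gamma}=2^{o(N)}$ multisets, and $\Phi$ is satisfiable if and only if one of the instances is positive.
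For fixed $k$ the lifetimes are polynomial in~$N$.
The assumed algorithm would solve $k$-SAT in $2^{(1-\varepsilon+o(1))N}$ time for every~$k$.
\end{proof}

Apply the construction to a $3$-CNF formula with $N$ further dummy variables and $\gamma=1$.
Every assignment to the original variables extends to one with exactly $N$ ones.
Hence the single multiset of $N$ zeros and $N$ ones suffices, and we obtain the conjecture of Froese et al.

\begin{corollary}\label{cor:np}
For every metric, \DTGW{} restricted to shortest warping paths is NP-complete, even if $|V|=|W|$ and every layer has at most one edge.
\end{corollary}

\subsection{Frames and Gadgets}

In the remaining reductions the warping path stores the solution.
We first develop a tool that confines the path to prescribed blocks and lets us put prices on vertex pairs.

A \emph{series} is a sequence of nonnegative integers, to be thought of as the degrees of one vertex over time.
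We write $\zero$ for the zero series and $\one_I$ for the indicator series of a set~$I$.
We assume that \emph{any two distinct entries in use have distance between $1$ and~$3$}, which is automatic for binary series.
For a set $p$ of cells let
\[
d_p(a,b)=\sum_{(i,j)\in p}d(a_i,b_j).
\]

A \emph{frame} splits the rows into consecutive intervals $I_1,\dots,I_m$ and the columns into consecutive intervals $J_1,\dots,J_m$.
Its \emph{blocks} are the sets $I_r\times J_r$.
A path \emph{respects} the frame if all its cells lie in blocks.
It then has the form $p=p_1\circ\dots\circ p_m$, where $p_r$ is a warping path through block~$r$.

A \emph{gadget} $\Gamma$ consists of a family $A$ of series indexed by the rows, a family $B$ of series indexed by the columns with $|A|\le|B|$, and \emph{fees} $o(a,b)\in\NN_0\cup\{\infty\}$.
For each $b$, all finite fees $o(\cdot,b)$ must have the same parity.
The gadget is \emph{balanced} if $|A|=|B|$.
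Its \emph{value} on a path $p$ is
\[
\Gamma(p)=\min_{\mu\colon A\to B\text{ injective}}\ \sum_{a\in A}\bigl(d_p(a,\mu(a))+o(a,\mu(a))\bigr).
\]

\begin{lemma}\label{lem:realize}
Consider $g$ gadgets on a frame of order $T\times U$ with $m$ blocks.
Suppose that each has $|B|\le s$, that all entries are smaller than an even number $Z$, and that all values on respecting paths are at most an integer $K\ge1$.
Let $E=K(s+\lceil\log_2g\rceil)+1$.
In time polynomial in these numbers one can compute an integer $\beta$ and temporal graphs with lifetimes $T+E$ and $U+E$, degrees below $Z$, and $\bigO(Zgs(m+gs^2))$ vertices, such that the following holds under free deletion.
\begin{compactenum}[i)]
\item If $p$ respects the frame and $p^+$ is $p$ followed by $E$ diagonal steps, then
$\min_M\cost(p^+,M)=Z\bigl(\beta+\sum_\Gamma\Gamma(p)\bigr)$.
\item The dtgw-distance is attained by such a path~$p^+$.
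\end{compactenum}
If all gadgets are balanced, then $|V|=|W|$ and deletion costs are irrelevant.
\end{lemma}

\begin{proof}
We pool the families $A$ into a left side and the families $B$ into a right side.
An \emph{assignment} is an injection $\mu$ from left to right, and its cost on $p$ is $\sum_ad_p(a,\mu(a))$.

\emph{Step 1: Fees.}
Write finite fees as $o(a,b)=2h+e(b)$ with $e(b)\in\{0,1\}$, and set $h(a,b)=\min(h,K)$.
For infinite fees set $h(a,b)=K$; if all fees of $b$ are infinite, set $e(b)=0$.
Append to every series a binary \emph{tag} of length~$E$ with three parts.
\begin{compactitem}
\item The first part is the number of its gadget in binary, with each bit repeated $K$ times.
\item The second part has $s$ fields of length~$K$.
For the $j$th member $b_j$ of a family $B$, field $j$ consists of ones and the other fields of zeros.
For $a\in A$, field $j$ consists of $K-h(a,b_j)$ ones followed by zeros, and only of zeros if $j>|B|$.
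\item The last position is $0$ for $a\in A$ and $e(b)$ for $b\in B$.
\end{compactitem}
Let $\omega(a)$ count the ones in the second part of the tag of~$a$.
If $a$ and $b$ belong to the same gadget, then their tags have Hamming distance $\omega(a)-K+2h(a,b)+e(b)$.
Otherwise the distance is at least $(\omega(a)-K)+K$.
Put $\beta=\sum_a(\omega(a)-K)$, summed over the left side.

Apart from its share of $\beta$, every pair thus pays on the tags either its true fee or at least~$K$, and a pair within a gadget never pays more than its fee.
The members of a family $A$ therefore contribute at least $\Gamma(p)$ on~$p^+$: either all stay in their gadget at their true fees, or one of them pays $K\ge\Gamma(p)$.
Solving each gadget separately attains this bound.
So the best assignment on $p^+$ costs $\beta+\sum_\Gamma\Gamma(p)$.

Cut the tag positions into maximal intervals on which all tags are constant.
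There are $\bigO(gs^2)$ intervals, and we extend the frame by a square block for each.
All cells of such a block have the same cost, so its diagonal is optimal.
Hence, among the paths respecting the extended frame, one of the form $p^+$ is optimal.

\emph{Step 2: The frame.}
Let $m'$ be the number of blocks now, let $\nu\le gs$ be the size of the right side, and let $R=7\nu$.
For each $r\in[m'-1]$, add to both sides $R$ \emph{guards} that are $0$ on the first $r$ blocks and $1$ afterwards.
Pair each left guard with a right guard for the same $r$, its \emph{twin}.
Twins agree on every cell inside a block.

Take any path $p$ and any assignment~$\mu$.
Let $p_{\mathrm{in}}$ be the set of cells of $p$ inside blocks, and let $y=|p\setminus p_{\mathrm{in}}|$.
Consider a cell whose row belongs to block $r$ and whose column belongs to block $r'\ne r$.
If $r>r'$, then at least $R(r-1)$ left series have entry $1$ there, but at most $R(r'-1)+\nu$ right series do.
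If $r<r'$, count zeros in the same way.
So each of the $y$ outside cells costs at least $R-\nu=6\nu$.

Next we modify~$\mu$.
If a left guard $x$ is not assigned to its twin~$x'$, then assign it to $x'$ and give $\mu(x)$ to the series $a$ previously assigned to~$x'$, if there is one.
This does not increase the cost on $p_{\mathrm{in}}$, because $d_{p_{\mathrm{in}}}(x,x')=0$ and, by the triangle inequality,
\[
d_{p_{\mathrm{in}}}(a,\mu(x))\le d_{p_{\mathrm{in}}}(a,x')+d_{p_{\mathrm{in}}}(x,\mu(x)).
\]
No twins are separated, so repeating this gives an assignment $\mu'$ that pairs all twins.

The cells of $p$ in a block form a contiguous, possibly empty, subpath.
We complete it to a path through the block, adding at most one cell for each row and each column of the block that it misses.
Every missed row or column is met by one of the $y$ outside cells, so at most $2y$ cells are added in total.
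Each of them costs at most $3\nu$ under~$\mu'$.
We obtain a path that respects the extended frame and whose cost under $\mu'$ is at most the cost of $p$ under~$\mu$.
If $y=0$, then the path is unchanged, so the guards do not alter the optimum for a respecting path.

\emph{Step 3: Graphs.}
Replace each series $a$ by $Z$ vertices that form an $a_i$-regular graph in layer~$i$, and add no other edges.
Such a graph exists since $Z$ is even and $a_i<Z$.
An assignment yields a vertex mapping of $Z$ times its cost.
Conversely, a vertex mapping defines a bipartite multigraph on the series with left degrees $Z$ and right degrees at most~$Z$.
By K\H{o}nig's edge coloring theorem it splits into $Z$ assignments.
So for every path the optimum is multiplied by exactly~$Z$.
Each temporal graph has at most $Z(\nu+Rm')$ vertices.
\end{proof}

For binary series define the \emph{overlap} $\langle a,b\rangle_p=\sum_{(i,j)\in p}a_ib_j$.
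The \emph{gain} of a balanced binary gadget is
\[
\gain_\Gamma(p)=\max_{\mu\colon A\to B\text{ bijective}}\ \sum_{a\in A}\bigl(\langle a,\mu(a)\rangle_p-o(a,\mu(a))/2\bigr).
\]
For each series $x$ of $\Gamma$ and each block, we form a \emph{filler}.
This is a gadget with a single pair and fee zero.
On the side of $x$ it has the complement of $x$ within the block, with zeros elsewhere, and on the other side it has~$\zero$.
The value of a filler for block $r$ is at most~$|p_r|$.

\begin{observation}\label{obs:filler}
On a respecting path $p$, a balanced binary gadget $\Gamma$ and its fillers have total value $2|A|\cdot|p|-2\gain_\Gamma(p)$.
\end{observation}

\begin{proof}
We have $d_p(a,b)=d_p(a,\zero)+d_p(\zero,b)-2\langle a,b\rangle_p$.
The fillers complete each of the $2|A|$ terms $d_p(a,\zero)$ and $d_p(\zero,b)$ to~$|p|$.
\end{proof}

\subsection{Warping Path Length}

\begin{theorem}\label{thm:length}
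Fix a metric and integers $\lambda,t\ge0$ with $\kappa=2\lambda+t\ge2$.
Unless SETH fails, for no $\varepsilon>0$ can \DTGW{} with $T=U+t$ and paths of length at most $T+\lambda$ be solved in $T^{\kappa-\varepsilon}\poly(n)$ time.
This holds even if $|V|=|W|$ and all layers have maximum degree at most one.
\end{theorem}

\begin{proof}
We reduce from \textsc{$\kappa$-Orthogonal Vectors}.
Given lists $X_1,\dots,X_\kappa$ of $L$ vectors from $\{0,1\}^D$, one has to choose a vector from each list so that in every coordinate some chosen vector is zero.
SETH excludes running time $L^{\kappa-\varepsilon}\poly(D)$: split the variables of a formula into $\kappa$ equal parts, and give each partial assignment a vector with zeros at the clauses it satisfies~\cite{Wil05,PW10}.
The idea is that the position of the $r$th non-diagonal step chooses a vector from~$X_r$.

The frame has $\lambda+t$ blocks of order $2L\times(2L-1)$ and $\lambda$ blocks of order $(2L-1)\times2L$.
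For a respecting path write $|p_r|=2L+y_r$ with $y_r\ge0$, and let $y=\sum_ry_r$.
We describe a block $r$ of the first kind, in its own coordinates; for the second kind, exchange the two sides.
If $y_r=0$, then for some $e_r\in[2L-1]$ we have
\[
p_r=\{(j,j):1\le j\le e_r\}\cup\{(j+1,j):e_r\le j\le2L-1\}.
\]

For a coordinate $h$, let $S_{h,r}$ be the set of all $\ell$ such that the $\ell$th vector of $X_r$ is zero in coordinate~$h$.
The series $a_{h,r}$ has ones in rows $2\ell-1$ and $2\ell$ of block~$r$, and $b_{h,r}$ has ones in column $2\ell-1$, for all $\ell\in S_{h,r}$.
All other entries are zero.
Each of the $2L-1$ columns contains a cell of $p_r$, and there are $1+y_r$ further cells.
Hence
\begin{equation}\label{eq:overlap}
\langle a_{h,r},b_{h,r}\rangle_p-|S_{h,r}|\le1+y_r.
\end{equation}
If $y_r=0$, then the left side is $1$ if $e_r=2\ell-1$ for some $\ell\in S_{h,r}$, and it is $0$ otherwise.

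The gadget $\Gamma_h$ has the series $a_{h,1},\dots,a_{h,\kappa}$ on the left, the series $b_{h,1},\dots,b_{h,\kappa}$ on the right, and $\kappa-1$ \emph{blanks}, which are copies of~$\zero$, on each side.
The pair $(a_{h,r},b_{h,r})$ has fee $2|S_{h,r}|$, pairs with exactly one blank have fee zero, and all other fees are infinite.
A bijection of finite fee uses exactly one pair $(a_{h,r},b_{h,r})$, and any $r$ is possible.
So $\gain_{\Gamma_h}(p)$ is the maximum over $r$ of the left side of~\eqref{eq:overlap}.

Add all fillers and put $\alpha=2(2\kappa-1)D>2D$.
By Observation~\ref{obs:filler}, the total value is
\[
\alpha|p|-2\sum_{h}\gain_{\Gamma_h}(p)\ \ge\ (2L\kappa\alpha-2D)+(\alpha-2D)y .
\]
It is at most $c_0=2L\kappa\alpha-2D$ if and only if $y=0$ and all gains are one.
Apply Lemma~\ref{lem:realize} with $Z=2$, $s=2\kappa-1$, $g=\bigO(\kappa^2D)$, and $K=10L\kappa$.
This $K$ is valid because $\Gamma_h(p)\le2L+2|p|$ and $|p|\le4L\kappa$.
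Set $c=2(\beta+c_0)$.
The lifetimes are $T=2L\kappa-\lambda+E$ and $U=T-t$.

``$\Leftarrow$'':
If a solution chooses the $\ell_r$th vector of $X_r$, then take $e_r=2\ell_r-1$.
All gains are one, so $p^+$ has cost~$c$ under its best mapping.
Its length is $2L\kappa+E=T+\lambda$.

``$\Rightarrow$'':
If the dtgw-distance is at most~$c$, then some respecting path has $y=0$ and all gains one.
Choose vector number $(e_r+1)/2$ of $X_r$ if $e_r$ is odd, and any vector otherwise.
The gain of $\Gamma_h$ certifies a zero in coordinate~$h$.

\medskip
For fixed $\kappa$ and $D\ge2$ we have $T=\bigO(L\log D)$ and $n=\bigO(D^2)$, which gives the claim.
\end{proof}

The reduction takes polynomial time even if $\kappa$ is part of the input.
The W[2]-complete problem \textsc{Dominating Set}~\cite{DF13} with solution size $\kappa$ is a special case of \textsc{$\kappa$-Orthogonal Vectors}: each list has one vector per vertex, with zeros on its closed neighborhood.
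Adding an isolated vertex makes $\kappa$ even if necessary.

\begin{corollary}
For every metric, \DTGW{} with $T=U+t$ and paths of length at most $T+\lambda$ is W[2]-hard for the parameter $t$ when $\lambda=0$, and for the parameter $\lambda$ when $t=0$.
\end{corollary}

\subsection{Lifetime}

We first define the special metric~$d^\circ$.
Call nonnegative integers $x<y$ of different parity \emph{adjacent} if $2^x$ occurs in the binary expansion of~$y$.
Adjacent numbers have distance~$1$, other nonnegative integers of different parity have distance~$3$, and all remaining pairs of distinct rationals have distance~$2$.
The triangle inequality could only fail in the form $3>1+1$, but two numbers with a common neighbor have the same parity.
So $d^\circ$ is a polynomial-time computable metric, and $d^\circ(0,1)=1$.

\begin{theorem}\label{thm:lifetime}
Let $\Cc$ be a path class and let $1<\sigma<\rho(\Cc)$.
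Unless SETH fails, $\Cc$-\DTGW{} cannot be solved in $\sigma^{T+U}\poly(n)$ time in any of the following settings.
\begin{compactenum}[(a)]
\item The metric is arbitrary, degrees are at most one, and deletion is free.
\item The metric is $d^\circ$, degrees are bounded by a constant depending on $\Cc$ and $\sigma$, and $|V|=|W|$.
\item The metric is arbitrary, degrees are at most one, $|V|=|W|$, and $\Cc=\Cshort$.
\end{compactenum}
\end{theorem}

The proof needs gadgets whose value decreases linearly in the length of the path.

\begin{lemma}\label{lem:compensate}
Fix an order $T_0\times U_0$ and setting (a) or (b).
There are constants $F\ge1$ and $K_0$ such that each block $r$ of this order has a collection of gadgets with total value $K_0-F|p_r|$ on every minimal respecting path~$p$.
The number, sizes, and entries of these gadgets, and their values on all respecting paths, are bounded by constants.
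In (a) the gadgets are binary, and in (b) they are balanced.
\end{lemma}

\begin{proof}
(a) For each row $i\in I_r$ and each $\ell\in\{2,\dots,U_0\}$, take the gadget with $A=\{\one_{\{i\}}\}$ and $B=\{\one_J:J\subseteq J_r\}$.
The fee of $\one_J$ is $1$ if $1\le|J|<\ell$, and $0$ otherwise.
The choice $J=\emptyset$ bounds the value by~$U_0$.

Let $p$ be minimal and let $J^*$ be the set of columns in which it meets row~$i$.
Then $d_p(\one_{\{i\}},\one_J)=0$ is only possible for $J=J^*$.
If $|J^*|\ge2$, then these cells form a segment and are alone in their columns, so $d_p(\one_{\{i\}},\one_{J^*})=0$.
If $|J^*|=1$, then $J=\emptyset$ has cost one and no fee.
Hence the value is $0$ if $|J^*|\ge\ell$ and $1$ otherwise.
Summing over $\ell$ gives $U_0-|J^*|$, and summing over $i$ gives $T_0U_0-|p_r|$.
So $F=1$.

(b) Let $q_0,\dots,q_{F-1}$ be all minimal paths of order $T_0\times U_0$, with indices modulo~$F$.
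We use one gadget with series $a^x$ and $b^y$ for $x,y\in\mathbb{Z}_F$, all zero outside block~$r$.
Inside the block, the entries $a^x_i$ are the numbers $2,4,\dots,2FT_0$ in any order, and
\[
b^y_j=1+2^{2FT_0+1}+\sum_{(x,i)\,:\,(i,j)\in q_{y-x}}2^{a^x_i}.
\]
Thus $d^\circ(a^x_i,b^y_j)$ is $1$ if $(i,j)\in q_{y-x}$ and $3$ otherwise.
With $q=q_{y-x}$, give the pair $(a^x,b^y)$ the fee $2(T_0+U_0-|q|)$.
By Observation~\ref{obs:minimal}~ii), the pair contributes
\[
|p_r|+2|p_r\setminus q|+2(T_0+U_0-|q|)\ \ge\ 2(T_0+U_0)-|p_r|,
\]
with equality if $q=p_r$.
If $p$ is minimal, then $p_r=q_h$ for some $h$, and the bijection $a^x\mapsto b^{x+h}$ gives equality for all $F$ pairs.
So the value is $2F(T_0+U_0)-F|p_r|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifetime}]
Each block will encode a group of variables by one of its minimal paths.
Detector gadgets reward satisfied clauses, and Lemma~\ref{lem:compensate} removes their dependence on the path length.

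\emph{The encoding.}
Some order satisfies $P_\Cc(T',U')>\sigma^{T'+U'}$.
By concatenating sufficiently often, we find an order $T_0\times U_0$ and an integer $\gamma$ with
\[
\sigma^{T_0+U_0}<2^\gamma\le P_\Cc(T_0,U_0).
\]
Define $\eta>0$ by $\sigma^{T_0+U_0}=2^{(1-\eta)\gamma}$.
Fix $2^\gamma$ minimal paths of this order from $\Cc$ as \emph{codewords} for the strings in $\{0,1\}^\gamma$.
None of these choices depends on the clause width.

Let $\Phi$ be a $k$-CNF formula with $N$ variables.
Split the variables into $m=\lceil N/\gamma\rceil$ groups of size $\gamma$, adding dummies if necessary.
The frame has one block of order $T_0\times U_0$ per group.

\emph{Detectors.}
Let $Q=\{(i_1,j_1),\dots,(i_\ell,j_\ell)\}$ be a nonempty set of cells.
Its \emph{detector} has the left series $a_h=\one_{\{i_h\}}$ and $a'_h=\zero$ and the right series $b_h=\one_{\{j_h\}}$ and $b'_h=\zero$, for $h\in[\ell]$.
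The pairs of finite fee are the edges of the cycle
\[
a_1,\,b_1,\,a'_1,\,b'_1,\,a_2,\,b_2,\,\dots,\,a'_\ell,\,b'_\ell,\,a_1 .
\]
The pair $(a_1,b_1)$ has fee $2(\ell-1)$, and the others have fee zero.
The cycle has two perfect matchings.
One contains all pairs $(a_h,b_h)$ and gains $|Q\cap p|-(\ell-1)$.
In the other, every pair contains $\zero$, and the gain is zero.
So the gain of the detector is $1$ if $Q\subseteq p$ and $0$ otherwise.
The second matching bounds its value on respecting paths by $\ell(T_0+U_0)$.

For every clause, and every assignment to the at most $k$ groups involved that satisfies the clause, let $Q$ be the union of the corresponding codewords, placed in their blocks.
Add the detector of $Q$ with its fillers.
By Observation~\ref{obs:filler}, these gadgets have total value
\[
\alpha|p|-2\sat(p),
\]
where $\alpha=\sum_Q4|Q|$ and $\sat(p)$ is the number of detectors with $Q\subseteq p$.
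If $p$ is minimal, then $p_r$ contains a codeword only if it equals that codeword.
So each clause contributes at most one to $\sat(p)$, and $\sat(p)\le|\Phi|$.

\emph{The threshold.}
In settings (a) and (b), take $F$ copies of every detector and filler, and for every block take $\alpha$ copies of the collection from Lemma~\ref{lem:compensate}.
On a minimal respecting path the total value is
\[
F\alpha|p|-2F\sat(p)+\alpha(mK_0-F|p|)=\alpha mK_0-2F\sat(p),
\]
and we put $c_0=\alpha mK_0-2F|\Phi|$.
In setting (c) we add nothing and put $c_0=\alpha mT_0-2|\Phi|$.
Here every respecting path has length at least $mT_0$, with equality for concatenations of codewords.
Apply Lemma~\ref{lem:realize} and set $c=Z(\beta+c_0)$.
We have $Z=2$ in (a) and (c), and in (b) the number $Z$ depends only on $T_0$ and~$U_0$.

``$\Leftarrow$'':
Concatenate the codewords of a satisfying assignment.
This gives a minimal path $p\in\Cc$ with $\sat(p)=|\Phi|$ and total value~$c_0$.
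The path $p^+$ lies in $\Cc$ and has cost~$c$ under its best mapping.

``$\Rightarrow$'':
If the dtgw-distance is at most $c$, then some respecting path $p$ has total value at most~$c_0$.
Removing cells does not increase any value, so we may assume that $p$ is minimal.
In all three settings it follows that $\sat(p)=|\Phi|$.
Decode every block that carries a codeword, and set the other variables arbitrarily.
Each clause has a detector with $Q\subseteq p$, so this assignment satisfies~$\Phi$.

\medskip
For fixed $k$, the numbers $s$, $K$, and $Z$ are constants and $g\le\poly(N)$.
Hence $n\le\poly(N)$, $E=\bigO(\log N)$, and
\[
T+U=(T_0+U_0)N/\gamma+\bigO(\log N).
\]
The assumed algorithm would solve $k$-SAT in $2^{(1-\eta)N}\poly(N)$ time for every~$k$, contradicting SETH.
\end{proof}

With Observation~\ref{obs:growth} we obtain explicit bases.

\begin{corollary}\label{cor:bases}
Assume SETH and let $0<\varepsilon<1/2$.
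In settings (a) and (b), \DTGW{} has no $(\tau-\varepsilon)^{T+U}\poly(n)$-time algorithm, and $\Cc_1$-\DTGW{} has no $(2.205\ldots-\varepsilon)^T\poly(n)$-time algorithm.
For every metric, $|V|=|W|$, and degrees at most one, neither \DTGW{} nor $\Cshort$-\DTGW{} has a $(\varphi-\varepsilon)^{T+U}\poly(n)$-time algorithm.
\end{corollary}

The metric $d^\circ$ can be traded for a standard norm.
Give a vertex of degree $x<Z$ the signature $(d^\circ(x,y))_{0\le y<Z}$.
The maximum norm then reproduces~$d^\circ$, so the bounds for setting (b) also hold for this norm, in a dimension depending on~$\varepsilon$.

\section{Algorithms}\label{sec:algorithms}

The matching upper bounds are small refinements of the enumeration in~\cite{FJNR}.
They hold for all signatures, all metrics, and all nonnegative deletion costs.

\begin{theorem}\label{thm:alglength}
For fixed $\lambda,t\ge0$ with $\kappa=2\lambda+t\ge1$, \DTGW{} with $T=U+t$ and paths of length at most $T+\lambda$ is solvable in $\bigO(T^\kappa n^3)$ time.
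\end{theorem}

\begin{proof}
A path with $\ell$ steps $(0,1)$ has length $T+\ell$ and has $\ell+t$ steps $(1,0)$.
So an admissible path has at most $\kappa$ non-diagonal steps.
We enumerate the $\bigO(T^\kappa)$ such paths by the positions and types of these steps.
Each path consists of at most $\kappa+1$ pieces of diagonals with $|i-j|\le\kappa$.

Pad the smaller vertex set with dummies, so that a pair containing a dummy pays the deletion cost of its other vertex.
For each vertex pair, precompute the prefix sums of its costs along these $2\kappa+1$ diagonals.
This takes $\bigO(Tn^2)$ time in total.
The cost matrix for a path is then obtained in $\bigO(n^2)$ time, and its assignment problem is solved in $\bigO(n^3)$ time.
\end{proof}

\begin{theorem}\label{thm:alglifetime}
If $\Cc$ is $\Call$, $\Cshort$, or $\Cc_w$, then $\Cc$-\DTGW{} is solvable in $\rho(\Cc)^{T+U}\poly(n+T+U)$ time.
\end{theorem}

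\begin{proof}
Every path in $\Cc$ contains a minimal path of the same order, and for these classes that path again lies in~$\Cc$.
Costs are nonnegative, so some minimal path is optimal.

Form an acyclic graph on $\{0,\dots,T\}\times\{0,\dots,U\}$ with an arc from $(i,j)$ to $(i',j')$ whenever the cells $\{i+1,\dots,i'\}\times\{j+1,\dots,j'\}$ form a segment permitted by~$\Cc$.
By Observation~\ref{obs:minimal}~i), its paths from $(0,0)$ to $(T,U)$ correspond bijectively to the minimal paths of this order in~$\Cc$.
After deleting the nodes that cannot reach $(T,U)$, backtracking lists them with polynomial delay.
There are at most $\rho(\Cc)^{T+U}$ of them, and we compute a best vertex mapping for each.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under SETH, the exact complexity of general \DTGW{} is governed by simple counts: the number of vertex mappings, the number of paths with few non-diagonal steps, and the number of minimal paths.
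Substantially faster exact algorithms must therefore exploit properties of the input that our instances lack.

Two questions remain.
First, the tribonacci bound relies on Lemma~\ref{lem:compensate} and hence on free deletion or a rich metric.
For $|V|=|W|$, arbitrary paths, and degrees compared by their absolute difference, we have only shown that the optimal base lies between $\varphi$ and~$\tau$.
Second, each lower bound treats one parameter and allows polynomial factors in the others.
It would be interesting to know, for example, whether the whole product $n!\cdot TU$ is necessary when the lifetimes are very large.

\end{document}
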